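\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Zm}{\mathsf Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
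\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Continuation Proof of Riccati Solvability for Uniformly Convex
Recursive Linear--Quadratic Control with Jumps and Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ma, Liu and Meng on
finite-horizon linear--quadratic (LQ) control with a linear recursive cost.
The state is a finite-activity jump diffusion with bounded random coefficients,
and the weights are bounded and may be indefinite. The generator of the cost
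acts on the martingale integrands through bounded deterministic coefficients
that define an equivalent change of measure. Under uniform convexity of the
transformed cost, the recursive Riccati equation has a bounded solution with
uniformly positive effective control weight, and this solution represents the
value. The proof deforms the data to those of a trivial problem and follows the
solution by the contraction principle. Completion of squares supplies the
a priori bounds that keep the step length fixed. Dynamic programming, the
Doob--Meyer decomposition of the value and inverse stochastic flows are not
used, and the jump map need not be invertible. The attainment criterion,
comparison and uniqueness among feedback-admissible solutions follow from the
same identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

In stochastic LQ control with random coefficients, the value and the optimal
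feedback are read off from a matrix-valued backward stochastic differential
equation (BSDE), the stochastic Riccati equation. When the control acts on the
noise, this equation has quadratic growth in its martingale integrands. With
indefinite weights, even the invertibility of the effective control weight has
to be proved. We consider jump diffusions whose cost is itself defined by a
linear BSDE, as in the theory of recursive utility \citep{DE1992,EPQ1997}. Our
purpose is to simplify the proof of the solvability theorem of
\citet[Theorem~2]{MLM2026}.

For nonrecursive diffusion problems, the question goes back to
\citet{Bismut1976}. Under the standard definiteness conditions,
\citet{Tang2003} solves it by inverting the optimal state flow, and
\citet{Tang2015} gives a proof by dynamic programming. \citet{CLZ1998} show
that the control weight may be indefinite. Uniform convexity of the cost
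replaces definiteness in \citet{SLY2016} for deterministic coefficients, and in
\citet{SXY2021} for random ones. The latter proof again inverts the optimal
flow.

For systems with jumps, \citet{ZDM2020} treat definite weights by dynamic
programming and an inverse flow. \citet{MaMeng2026} treat uniformly convex
costs when the uncontrolled jump map is invertible. On the recursive side,
\citet{MoonBasar2022} derive the Riccati equation and prove a verification
theorem, leaving existence open.

The closest works are \citet{MLM2026} and \citet{DWXZ2026}. The first reduces
the recursive problem to a nonrecursive one by a change of measure. It takes
the semimartingale value kernel from \citet{MaMeng2026}, together with the
invertibility assumption, and identifies its drift. The second solves the
nonrecursive equation without that assumption, so its removal is due to
\citet{DWXZ2026}. Both proofs start from the value. One shows that it is
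quadratic, obeys dynamic programming and is a semimartingale. Its
finite-variation part, which might be singular, is then identified by inverting
the optimal flow between consecutive jumps.

We solve the equation first and recognize the value afterwards, so that none of
these steps is needed. First, we take the drift of the solution as the unknown.
In a Banach space of bounded mean oscillation (BMO) type, the Riccati equation
becomes $\Phi=0$ for a differentiable map $\Phi$. Second, we attach two linear
operators to a solution: the derivative of $\Phi$, and the map that sends a
control to its deviation from the feedback law. If both are invertible, uniform
convexity bounds the solution and both inverses in terms of the data alone.
Third, we join the given data to trivial data, for which both operators are the
identity. The contraction principle carries the solution along this path in
steps of fixed length, and the Neumann series carries the invertibility.

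The ingredients have a history. Continuation is classical, and was applied to
forward--backward equations by \citet{HuPeng1995} and \citet{Yong1997}.
\citet{Tevzadze2008} solves quadratic BSDEs by contraction in BMO, and
\citet{KP2016} treat a quadratic generator as a bounded bilinear map there.
Lemma~\ref{lem:fefferman} is a Fefferman-type inequality; compare
\citet[Lemma~1.4]{DT2010}, who also trace BMO bounds for Riccati solutions to
Bismut and to Kohlmann and Tang. That paper and \citet{Jackson2022} relate
linear BSDEs with BMO coefficients to moment bounds for the forward flow.
Testing uniform convexity on short intervals to bound the effective control
weight appears in \citet{SLY2016}, \citet{MaMeng2026} and \citet{DWXZ2026}.
The model, the solution concepts and the passage between the two measures in
Sections~\ref{sec:recursive}, \ref{sec:main} and~\ref{sec:feedback} follow
\citet{MLM2026}; we reprove what we use. The contribution of this paper is the
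existence argument of Section~\ref{sec:continuation}.

Sections~\ref{sec:setting}--\ref{sec:recursive} set up the model and its
reduction. Section~\ref{sec:continuation} solves the transformed Riccati
equation, Section~\ref{sec:main} proves the main theorem, and
Section~\ref{sec:feedback} treats attainment and comparison.
Section~\ref{sec:example} gives an example.

\section{The model, the two measures, and standard facts}\label{sec:setting}

\subsection{State dynamics under the physical measure}

Fix $0<T<\infty$. On a complete probability space $(\Omega,\cF,\Pp)$, let $W$
be a one-dimensional Brownian motion and $\mu$ an independent Poisson random
measure with compensator $\nu(\dd e)\dd s$. The measure $\nu$ is finite and its
mark space $\Zm$ is standard Borel. Write $\widetilde\mu$ for the compensated
measure and $(\cF_s)$ for the augmented filtration of $(W,\mu)$. The symbol
$|\cdot|$ denotes the Euclidean or Frobenius norm, and $\succeq$ the Loewner
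order.

For a probability $\mathbb M$ equivalent to $\Pp$, put
$\E^{\mathbb M}_t=\E^{\mathbb M}[\,\cdot\mid\cF_t]$. Let
$\cU_{\mathbb M}[t,T]$ be the Hilbert space of predictable $\R^m$-valued $u$
with $\E^{\mathbb M}\int_t^T|u|^2\dd s<\infty$. Initial times $t$ are
deterministic, and initial states $\xi$ are $\cF_t$-measurable and
$\R^n$-valued. The state equation and the running cost are
\begin{gather}
\dd X=(AX_-+Bu)\dd s+(CX_-+Du)\dd W
+\int_{\Zm}(EX_-+Fu)\,\widetilde\mu(\dd s,\dd e),\qquad X_t=\xi,
\label{eq:stateP}\\
\ell(x,v)=x\tp Qx+2v\tp Sx+v\tp Rv.\label{eq:ell}
\end{gather}
The arguments $(s,\omega)$, and the mark $e$ in $E$ and $F$, are suppressed.

\begin{assumption}\label{ass:data}
The matrices $A,B,C,D,E,F,Q,S,R$ are bounded and predictable. The terminal
weight $G$ is bounded and $\cF_T$-measurable. The weights $G,Q,R$ are
symmetric.
\end{assumption}

\subsection{The change of measure}

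\begin{assumption}\label{ass:rec}
The scalar process $a$ is bounded and predictable. The functions
$\beta:[0,T]\to\R$ and $\eta:\Zm\to\R$ are deterministic, Borel and bounded,
and $1+\eta$ is $\nu$-a.e.\ bounded below by a positive constant.
\end{assumption}

Set $\kappa_s=\exp\int_0^sa_r\dd r$ and $\dd\Qq=\mathcal E\dd\Pp$, where
\[
\mathcal E=\exp\Big\{\int_0^T\beta\dd W-\frac12\int_0^T\beta^2\dd s
+\int_0^T\!\!\int_{\Zm}\log(1+\eta)\,\mu(\dd s,\dd e)
-T\int_{\Zm}\eta\dd\nu\Big\}.
\]
The Gaussian and Poisson exponential formulas give $\E^{\Pp}\mathcal E=1$ and
\begin{equation}\label{eq:density}
\E^{\Qq}\mathcal E^{-2}
=\exp\Big\{\int_0^T\beta^2\dd s+T\int_{\Zm}\frac{\eta^2}{1+\eta}\dd\nu\Big\}
<\infty.
\end{equation}
Put $W^\circ=W-\int_0^\cdot\beta\dd s$, $\nu^\circ=(1+\eta)\nu$ and
$\widetilde\mu^\circ=\mu-\nu^\circ\dd s$. A predictable pair $(Z,U)$ is an
\emph{integrand pair} if $\int(|Z|^2+\int_{\Zm}|U|\dd\nu)\dd s<\infty$ a.s.
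This condition is unchanged when $(\Pp,\nu)$ is replaced by
$(\Qq,\nu^\circ)$. Besides It\^o calculus, we use three textbook facts.

\smallskip\noindent
\textbf{(F1) Girsanov's theorem} \citep[Section~III.3]{JS2003}.
Under $\Qq$, $W^\circ$ is a Brownian motion and $\mu$ is an independent Poisson
measure with compensator $\nu^\circ\dd s$. For every integrand pair,
\begin{equation}\label{eq:substitution}
Z\dd W^\circ+\int_{\Zm}U\,\widetilde\mu^\circ(\dd s,\dd e)
=Z\dd W+\int_{\Zm}U\,\widetilde\mu(\dd s,\dd e)
-\Big(\beta Z+\int_{\Zm}\eta U\dd\nu\Big)\dd s.
\end{equation}

\smallskip\noindent
\textbf{(F2) Martingale representation}
\citep[Theorems~III.4.34 and~II.1.33]{JS2003}.
The differential of a $\Qq$-local martingale equals the left side of
\eqref{eq:substitution} for an a.e.\ unique predictable $(Z,U)$ with
$\int(|Z|^2+\int_{\Zm}|U|^2\wedge|U|\dd\nu^\circ)\dd s<\infty$ a.s. For a
square-integrable martingale, $Z$ and $U$ are square integrable. The theorem
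applies because $\beta$ is deterministic, so that $(W^\circ,\mu)$ generates the
filtration, and because the marks can be coded as jump sizes in $(1,2)$. Since
$|U|\le1+|U|^2\wedge|U|$ and $\nu^\circ$ is finite, $(Z,U)$ is an integrand
pair.

\smallskip\noindent
\textbf{(F3) Linear equations} \citep[Chapter~V]{Protter2005}.
A linear stochastic differential equation driven by semimartingales has a
pathwise unique solution. Consider in particular
\begin{equation}\label{eq:stateQ}
\dd X=(A^\circ X_-+B^\circ u)\dd s+(CX_-+Du)\dd W^\circ
+\int_{\Zm}(EX_-+Fu)\,\widetilde\mu^\circ(\dd s,\dd e),\qquad X_t=\xi,
\end{equation}
with bounded coefficients. The inequalities of Doob and Gronwall give
\begin{equation}\label{eq:state-estimate}
\E_t^{\Qq}\sup_{t\le s\le T}|X_s|^2
\le K\Big(|\xi|^2+\E_t^{\Qq}\int_t^T|u|^2\dd s\Big),
\end{equation}
where $K$ depends only on the dimensions, $T$, $\nu^\circ(\Zm)$ and the
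coefficient bounds. The same holds for \eqref{eq:stateP} under $\Pp$.

\smallskip
We take
$A^\circ=A+\beta C+\int_{\Zm}\eta E\dd\nu$ and
$B^\circ=B+\beta D+\int_{\Zm}\eta F\dd\nu$.
By \eqref{eq:substitution}, equations \eqref{eq:stateP} and \eqref{eq:stateQ}
then have the same solution.

\section{The recursive cost and its reduction}\label{sec:recursive}

Let $\cX_t$ be the set of initial states that are square integrable under both
measures, and let $\cU_{\Pp,\Qq}[t,T]=\cU_{\Pp}[t,T]\cap\cU_{\Qq}[t,T]$. For
$\xi\in\cX_t$ and $u\in\cU_{\Pp,\Qq}[t,T]$, consider on $[t,T]$ the equation
\begin{equation}\label{eq:bsde}
\left\{\begin{aligned}
\dd Y&=-\Big[aY+\beta Z+\int_{\Zm}\eta U\dd\nu+\ell(X,u)\Big]\dd s
+Z\dd W+\int_{\Zm}U\,\widetilde\mu(\dd s,\dd e),\\
Y_T&=X_T\tp GX_T.
\end{aligned}\right.
\end{equation}

\begin{definition}\label{def:integrable}
An \emph{integrable solution} of \eqref{eq:bsde} consists of an adapted
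c\`adl\`ag $Y$ and an integrand pair $(Z,U)$ satisfying the equation, such that
$\mathcal M_s=\kappa_sY_s+\int_t^s\kappa\,\ell(X,u)\dd r$ is of class~(D) under
$\Qq$.
\end{definition}

For $\xi\in L^2(\Qq)$ and $u\in\cU_{\Qq}[t,T]$, the \emph{transformed cost} is
\[
\widehat J(t,\xi;u)=\E_t^{\Qq}\zeta,\qquad
\zeta=\kappa_TX_T\tp GX_T+\int_t^T\kappa\,\ell(X,u)\dd s.
\]
Here $\zeta\in L^1(\Qq)$ by \eqref{eq:state-estimate}.

\begin{proposition}\label{prop:reduction}
Under Assumptions~\ref{ass:data} and~\ref{ass:rec}, equation \eqref{eq:bsde}
has exactly one integrable solution. The recursive cost
$J^{\rm r}(t,\xi;u):=Y_t$ equals $\kappa_t^{-1}\widehat J(t,\xi;u)$.
\end{proposition}

\begin{proof}
By the product rule and \eqref{eq:substitution}, equation \eqref{eq:bsde} is
equivalent to
\[
\dd\mathcal M=\kappa Z\dd W^\circ
+\int_{\Zm}\kappa U\,\widetilde\mu^\circ(\dd s,\dd e),
\qquad \mathcal M_T=\zeta.
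\]
The only $\Qq$-local martingale of class~(D) with terminal value $\zeta$ is
$\mathcal M_s=\E_s^{\Qq}\zeta$. This determines $Y$, and (F2) provides a unique
$(Z,U)$.
\end{proof}

The recursive and transformed values are
\[
V^{\rm r}(t,\xi)=\essinf_{u\in\cU_{\Pp,\Qq}[t,T]}J^{\rm r}(t,\xi;u),\qquad
\widehat V(t,\xi)=\essinf_{u\in\cU_{\Qq}[t,T]}\widehat J(t,\xi;u).
\]

\begin{assumption}\label{ass:UC}
For some constant $\delta>0$, all $t<T$ and all $u\in\cU_{\Qq}[t,T]$, we have
$\widehat J(t,0;u)\ge\delta\,\E_t^{\Qq}\int_t^T|u|^2\dd s$ a.s.
\end{assumption}

The transformed problem is an ordinary LQ problem under $\Qq$. We collect its
coefficients and weights in
\begin{equation}\label{eq:dhat}
\widehat d=(A^\circ,B^\circ,C,D,E,F;\ \kappa_TG,\kappa Q,\kappa S,\kappa R).
\end{equation}

\section{The transformed Riccati equation and continuation in the data}
\label{sec:continuation}

In this section the probability is $\Qq$, and we write $\E$ for $\E^{\Qq}$.
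Because the data will vary, the letters $A,\dots,R$ here denote the components
of an arbitrary \emph{datum}
\[
d=(A,B,C,D,E,F;\ G,Q,S,R)
\]
satisfying Assumption~\ref{ass:data}. The data form a Banach space $\cD$, in
which $\|d\|$ is the largest essential supremum norm of a component. Given $d$,
let $X^{t,\xi,u}$ solve \eqref{eq:stateQ} with $A,B$ in place of
$A^\circ,B^\circ$. With $X=X^{t,\xi,u}$, put
\[
J(t,\xi;u)=\E_t\Big[X_T\tp GX_T+\int_t^T\ell(X,u)\dd s\Big].
\]
Throughout, $t<T$, $\xi\in L^2(\Qq)$ and $u\in\cU_{\Qq}[t,T]$, and $\|u\|$ is
the norm of this space.

Fix $\delta>0$ and $K_0\ge\delta\sqrt m$. Let $\cC$ be the set of data with
$\|d\|\le K_0$ and
\begin{equation}\label{eq:UC}
J(t,0;u)\ge\delta\,\E_t\int_t^T|u|^2\dd s\qquad\text{for all $t$ and $u$.}
\end{equation}
The letter $K$ denotes constants that depend only on
$n,m,T,\nu^\circ(\Zm),K_0$ and $\delta$.

\subsection{Energy estimates and completion of squares}

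For $p=1,2$, let $\cB^p$ be the space of predictable matrix-valued processes
$f$, identified a.e., with
\[
\|f\|_p^p:=\sup_\tau\Big\|\E_\tau\int_\tau^T|f|^p\dd s\Big\|_{L^\infty}<\infty.
\]
The supremum is over stopping times $\tau\le T$. The conditional
Cauchy--Schwarz inequality gives $\|ff'\|_1\le\|f\|_2\|f'\|_2$ and continuous
inclusions $L^\infty\subset\cB^2\subset\cB^1$. By monotone convergence,
absolutely convergent series converge in $\cB^1$, so this space is complete.

\begin{lemma}\label{lem:fefferman}
If $f\in\cB^1$ and $Y\ge0$ is adapted and c\`adl\`ag on $[t,T]$, then
\begin{equation}\label{eq:fefferman}
\E_t\int_t^T|f|\,Y\dd s\le\|f\|_1\,\E_t\sup_{t\le s\le T}Y_s.
\end{equation}
In particular, $\E\big(\int_0^T|f|\dd s\big)^2\le2\|f\|_1^2$.
\end{lemma}

\begin{proof}
For $y>0$ let $\tau=\inf\{s\in[t,T]:Y_s>y\}$, with $\inf\emptyset=\infty$. The
event $\{\tau\le T\}=\{\sup Y>y\}$ belongs to $\cF_{\tau\wedge T}$. Hence, for
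$\Gamma\in\cF_t$,
\[
\E\Big[\one_\Gamma\int_t^T|f|\one_{\{Y>y\}}\dd s\Big]
\le\E\Big[\one_{\Gamma\cap\{\tau\le T\}}\int_{\tau\wedge T}^T|f|\dd s\Big]
\le\|f\|_1\,\Qq(\Gamma\cap\{\sup Y>y\}).
\]
Integrate in $y$. For the last assertion take $t=0$ and
$Y_s=2\int_0^s|f|\dd r$.
\end{proof}

A \emph{triple with driver $g$} is a family $\Pi=(P,\Lambda,\Xi)$ of symmetric
$n\times n$ matrix processes such that
\begin{equation}\label{eq:triple}
\dd P=-g\dd s+\Lambda\dd W^\circ
+\int_{\Zm}\Xi\,\widetilde\mu^\circ(\dd s,\dd e).
\end{equation}
We require that $P$ be adapted and c\`adl\`ag, that $g,\Lambda,\Xi$ be
predictable, that $g$ be pathwise integrable, and that
\[
\|P\|_\infty:=\esssup_\omega\sup_s|P_s|<\infty,\qquad
\E\int_0^Tz^2\dd s<\infty,\quad\text{where }
z:=\Big(|\Lambda|^2+\int_{\Zm}|\Xi|^2\dd\nu^\circ\Big)^{1/2}.
\]
For $(x,v)\in\R^n\times\R^m$, write $\sigma=Cx+Dv$ and $\gamma=Ex+Fv$, and
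define
\begin{equation}\label{eq:q}
q_\Pi(x,v)=2x\tp P_-(Ax+Bv)+\sigma\tp P_-\sigma+2x\tp\Lambda\sigma
+\int_{\Zm}\big[\gamma\tp(P_-+\Xi)\gamma+2x\tp\Xi\gamma\big]\dd\nu^\circ.
\end{equation}
Then $q_\Pi(x,v)+\ell(x,v)=x\tp\sH x+2x\tp\sM v+v\tp\sN v$, where
\begin{equation}\label{eq:HMN}
\begin{aligned}
\sN={}&R+D\tp P_-D+\int_{\Zm}F\tp(P_-+\Xi)F\dd\nu^\circ,\\
\sM={}&S\tp+P_-B+C\tp P_-D+\Lambda D
+\int_{\Zm}\big[E\tp(P_-+\Xi)F+\Xi F\big]\dd\nu^\circ,\\
\sH={}&Q+P_-A+A\tp P_-+C\tp P_-C+\Lambda C+C\tp\Lambda\\
&+\int_{\Zm}\big[E\tp(P_-+\Xi)E+\Xi E+E\tp\Xi\big]\dd\nu^\circ.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:triple}
Let $\|d\|\le K_0$ and let $\Pi$ be a triple with driver $g$. Then
$|\Xi|\le2\|P\|_\infty$ a.e., and
\begin{align}
|q_\Pi(x,v)|&\le K\|P\|_\infty(|x|^2+|v|^2)+Kz|x|(|x|+|v|),\label{eq:qbound}\\
\E_\tau\int_\tau^Tz^2\dd s
&\le\|P\|_\infty^2+2\|P\|_\infty\,\E_\tau\int_\tau^T|g|\dd s
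\label{eq:energy}
\end{align}
for every stopping time $\tau\le T$. If $g\in\cB^1$, then $X=X^{t,\xi,u}$
satisfies
\begin{equation}\label{eq:ito}
\E_t\big[X_T\tp P_TX_T\big]-\xi\tp P_t\xi
=\E_t\int_t^T\big[q_\Pi(X_-,u)-X_-\tp gX_-\big]\dd s.
\end{equation}
\end{lemma}

\begin{proof}
At an atom $(s,e)$ of $\mu$ we have $\Xi(s,e)=P_s-P_{s-}$. The predictable set
$\{|\Xi|>2\|P\|_\infty\}$ is therefore not charged by $\mu$, nor by its
compensator. Now \eqref{eq:qbound} is read off from \eqref{eq:q}. By It\^o's
formula, $|P|^2$ is the sum of a square-integrable martingale and a process
with time derivative $z^2-2\tr(Pg)$. This gives \eqref{eq:energy}.

It\^o's formula also shows that $X\tp PX$ is a local martingale plus the time
integral of the integrand in \eqref{eq:ito}. Indeed, the mark integrand in
\eqref{eq:q} is the jump $(x+\gamma)\tp(P_-+\Xi)(x+\gamma)-x\tp P_-x$ less its
linear part $2x\tp P_-\gamma+x\tp\Xi x$. By \eqref{eq:qbound}, the integrand in
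\eqref{eq:ito} is bounded by a constant times $(1+z^2+|g|)|X_-|^2+|u|^2$. If
$g\in\cB^1$, then $z^2\in\cB^1$ by \eqref{eq:energy}, and this bound is
integrable by Lemma~\ref{lem:fefferman} and \eqref{eq:state-estimate}. Since
$\sup|X\tp PX|$ is integrable too, the local martingale has an integrable
supremum and is a martingale.
\end{proof}

\begin{definition}\label{def:regular}
A \emph{regular solution for $d$} is a triple whose driver $g$ and terminal
value satisfy the Riccati equation
\begin{equation}\label{eq:riccati}
g=\sH-\sM\sN^{-1}\sM\tp,\qquad P_T=G,
\end{equation}
with $\sN\succeq cI_m$ a.e.\ for some constant $c>0$. Its \emph{gain} is
$\Theta=\sN^{-1}\sM\tp$.
\end{definition}

\begin{lemma}\label{lem:square}
If $\|d\|\le K_0$, every regular solution satisfies
\begin{equation}\label{eq:gbound}
\|g\|_1+\|z\|_2+\|\sM\|_2+\|\sN\|_\infty\le K(1+\|P\|_\infty),
\end{equation}
with $K$ independent of $c$. Moreover,
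\begin{equation}\label{eq:square}
J(t,\xi;u)=\xi\tp P_t\xi+\E_t\int_t^Tw\tp\sN w\dd s,
\qquad w=u+\Theta X_-^{t,\xi,u}.
\end{equation}
\end{lemma}

\begin{proof}
Put $p=1+\|P\|_\infty$. By \eqref{eq:HMN} and the bound on $\Xi$, we have
$|\sN|\le Kp$ and $|\sH|+|\sM|\le K(p+z)$. In particular
$y:=\E_\tau\int_\tau^T|g|\dd s$ is finite. Since $\sH-g\succeq0$, we have
$|\sH-g|\le\tr(\sH-g)$, and so
\[
|g|\le K(p+z)-\tr g.
\]
Now $\E_\tau\int_\tau^Tg\dd s=P_\tau-\E_\tau P_T$. With \eqref{eq:energy}, this
yields $y\le Kp+K(p^2+2py)^{1/2}$, and hence $y\le Kp$. The other terms in
\eqref{eq:gbound} are then bounded by \eqref{eq:energy}. Finally,
\eqref{eq:riccati} means that
\[
q_\Pi(x,v)+\ell(x,v)-x\tp gx=(v+\Theta x)\tp\sN(v+\Theta x),
\]
so \eqref{eq:square} follows from \eqref{eq:ito}.
\end{proof}

\subsection{The Riccati map and two linear operators}

Let $\cG$ be the space of symmetric $n\times n$ processes in $\cB^1$. Given
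$g\in\cG$ and a terminal weight $G$, put $P_s=\E_s[G+\int_s^Tg\dd r]$. By
Lemma~\ref{lem:fefferman}, $G+\int_0^Tg\dd r$ is square integrable. Thus (F2)
completes $P$ to a triple $\Pi[G,g]$ with driver $g$. This triple is linear in
$(G,g)$, and Lemma~\ref{lem:triple} gives
\[
\|P\|_\infty+\|\Xi\|_\infty+\|z\|_2\le K(\|G\|_\infty+\|g\|_1).
\]
Insert $\Pi[G,g]$ in \eqref{eq:HMN}, and give $\cD\times\cG$ the maximum norm.
The resulting map
\begin{equation}\label{eq:polynomial}
\cD\times\cG\ni(d,g)\longmapsto(\sH,\sM,\sN)\in\cB^2\times\cB^2\times L^\infty
\end{equation}
is a continuous polynomial: each term is a bounded multilinear expression in
$d$ and $g$. In particular it is bounded and Lipschitz on bounded sets.

Let $\cO$ be the open set of pairs $(d,g)$ for which $\sN\succeq cI_m$ with
some $c>0$. On $\cO$ define $\Theta=\sN^{-1}\sM\tp\in\cB^2$ and
\[
\Phi(d,g)=g-\sH+\sM\sN^{-1}\sM\tp\in\cG.
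\]
If $\Phi(d,g)=0$, then $\Pi[G,g]$ is a regular solution for $d$. The two
operators attached to $(d,g)\in\cO$ are
\[
\cL=\partial_g\Phi(d,g)\ \text{ on }\cG,\qquad
\cT_tu=u+\Theta X_-^{t,0,u}\ \text{ on }\cU_{\Qq}[t,T].
\]

\begin{lemma}\label{lem:operators}
The Fr\'echet derivative $\cL$ exists, $\cT_t$ is a bounded operator, and
\begin{equation}\label{eq:L}
x\tp(\cL h)x=x\tp hx-q_{\Pi[0,h]}(x,-\Theta x),\qquad h\in\cG,\ x\in\R^n.
\end{equation}
For all $k,c>0$, the maps $\Phi$, $\cL$ and $\cT_t$ are Lipschitz in $(d,g)$ on
the set $\{\|(d,g)\|\le k,\ \sN\succeq cI_m\}$. For $\cL$ and $\cT_t$ this
refers to the operator norm, and the constant does not depend on $t$.
\end{lemma}

\begin{proof}
Inversion is differentiable in the Banach algebra $L^\infty$, and the product
$\cB^2\times L^\infty\times\cB^2\to\cB^1$ is bounded. Replacing $g$ by $g+h$
adds to $(\sH,\sM,\sN)$ the blocks $(\sH^h,\sM^h,\sN^h)$ of the form
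$q_{\Pi[0,h]}$. The chain rule gives
\[
\cL h=h-\sH^h+\sM^h\Theta+\Theta\tp(\sM^h)\tp-\Theta\tp\sN^h\Theta,
\]
which is \eqref{eq:L}. On the stated set, $\sN^{-1}$ is bounded, and it is
Lipschitz because $\sN_1^{-1}-\sN_2^{-1}=\sN_1^{-1}(\sN_2-\sN_1)\sN_2^{-1}$.
So $\Theta$, $\Phi$ and, uniformly for $\|h\|_1\le1$, $\cL h$ are sums of
products of bounded Lipschitz maps.

For $\cT_t$, Lemma~\ref{lem:fefferman} gives the bilinear bound
$\|\Theta X_-\|^2\le\|\Theta\|_2^2\,\E\sup|X|^2$. It remains to see that, for
$\|u\|\le1$, the state $X^{t,0,u}$ is bounded and Lipschitz in $d$ for the norm
$(\E\sup|X|^2)^{1/2}$. Boundedness is \eqref{eq:state-estimate}. If $X,X'$
belong to data $d\ne d'$, then $(X-X')/\|d-d'\|$ solves an equation of the form
\eqref{eq:stateQ} with bounded coefficients and control $(X'_-,u)$. A second
application of \eqref{eq:state-estimate} finishes the proof.
\end{proof}

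\begin{definition}\label{def:stable}
A pair $(d,g)\in\cO$ is a \emph{stable zero} if $\Phi(d,g)=0$ and the operators
$\cL$ and $\cT_t$, $0\le t<T$, are bijective.
\end{definition}

At a stable zero, the process $w$ in \eqref{eq:square} is
$\cT_tu+\Theta X_-^{t,\xi,0}$, by linearity of the state equation. Therefore
\begin{equation}\label{eq:ustar}
w=\cT_t(u-u^*),\qquad u^*:=-\cT_t^{-1}\big(\Theta X_-^{t,\xi,0}\big).
\end{equation}
By \eqref{eq:square}, $u^*$ is the unique minimizer of $J(t,\xi;\cdot)$. With
$X^*=X^{t,\xi,u^*}$, it satisfies
\begin{equation}\label{eq:optimal}
u^*=-\Theta X^*_-,\qquad J(t,\xi;u^*)=\xi\tp P_t\xi.
\end{equation}

\subsection{A priori bounds and existence}

\begin{lemma}\label{lem:apriori}
There is a constant $K_*$, depending only on $n,m,T,\nu^\circ(\Zm),K_0,\delta$,
such that every stable zero with $d\in\cC$ satisfies
\[
\|g\|_1\le K_*,\qquad \|\cT_t^{-1}\|\le K_*,\qquad \|\cL^{-1}\|\le K_*,\qquad
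\sN\succeq\delta I_m\ \text{ a.e.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the solution and the optimal state.}
Split the state as $X^{t,\xi,0}+X^{t,0,u}$. By \eqref{eq:state-estimate}, we
have $|J(t,\xi;0)|\le K|\xi|^2$, and the cross term in the cost is at most
$K|\xi|(\E_t\int_t^T|u|^2\dd s)^{1/2}$ in absolute value. Thus \eqref{eq:UC},
Young's inequality and the optimality of $u^*$ give
\[
\frac\delta2\,\E_t\int_t^T|u^*|^2\dd s-K|\xi|^2
\le J(t,\xi;u^*)=\xi\tp P_t\xi\le J(t,\xi;0)\le K|\xi|^2.
\]
Take rational times and vectors, and use right-continuity and $P_T=G$, to get
$\|P\|_\infty\le K$. By \eqref{eq:gbound}, the norms $\|g\|_1$, $\|\sM\|_2$ and
$\|\sN\|_\infty$ are at most $K$. The same display and
\eqref{eq:state-estimate} give
\begin{equation}\label{eq:optimal-estimate}
\E_t\Big[\sup_{t\le s\le T}|X_s^*|^2+\int_t^T|u^*|^2\dd s\Big]\le K|\xi|^2.
\end{equation}

\emph{Step 2: the operator $\cT_t$ and the control weight.}
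At $\xi=0$, relations \eqref{eq:UC} and \eqref{eq:square} say that
\begin{equation}\label{eq:factor}
\delta\|u\|^2\le\E\int_t^T(\cT_tu)\tp\sN(\cT_tu)\dd s.
\end{equation}
Since $\|\sN\|_\infty\le K$, it follows that $\|\cT_t^{-1}\|\le K$.

Fix a unit vector $y\in\R^m$, and let $v=y\one_{\{y\tp\sN y<\delta\}}$. For an
interval $I=(t,t+\varepsilon]\subset(0,T]$, put $u=\cT_t^{-1}(v\one_I)$ and
$X=X^{t,0,u}$. Then $\E\sup|X|^2\le K\varepsilon$. On $I$ we have
$u=v-\Theta X_-$, so $|u|^2\ge|v|^2-2|\Theta||X_-|$ there. From
\eqref{eq:factor} and the Cauchy--Schwarz inequality,
\[
\frac1\varepsilon\,\E\int_Iv\tp(\delta I_m-\sN)v\dd s
\le\frac{2\delta}\varepsilon\,\E\int_I|\Theta||X_-|\dd s
\le K\Big(\E\int_I|\Theta|^2\dd s\Big)^{1/2}.
\]
The right side tends to zero with $\varepsilon$, because $\Theta\in\cB^2$.
By Lebesgue's differentiation theorem,
$\E[v_t\tp(\delta I_m-\sN_t)v_t]\le0$ for almost every $t$. The variable inside
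the expectation is $(\delta-y\tp\sN_ty)^+$, so $y\tp\sN y\ge\delta$ a.e.
A countable dense set of unit vectors gives $\sN\succeq\delta I_m$. With Step~1,
this implies $\|\Theta\|_2\le K$.

\emph{Step 3: the operator $\cL$.}
Let $h\in\cG$, and let $P^h$ and $z^h$ belong to the triple $\Pi[0,h]$. Apply
\eqref{eq:ito} to this triple along $(X^*,u^*)$. By \eqref{eq:L} and
\eqref{eq:optimal},
\[
\xi\tp P^h_t\xi=\E_t\int_t^T(X^*)\tp(\cL h)X^*\dd s.
\]
Lemma~\ref{lem:fefferman} and \eqref{eq:optimal-estimate} give
$\|P^h\|_\infty\le K\|\cL h\|_1$. Next, \eqref{eq:L} and \eqref{eq:qbound} give
\[
|h|\le|\cL h|+K\|P^h\|_\infty(1+|\Theta|^2)+Kz^h(1+|\Theta|).
\]
Take $\cB^1$ norms, using $\|\Theta\|_2\le K$ and then \eqref{eq:energy}:
\[
\|h\|_1\le K\|\cL h\|_1+K\|z^h\|_2
\le K\|\cL h\|_1+K\big(\|\cL h\|_1\|h\|_1\big)^{1/2}.
\]
Young's inequality yields $\|h\|_1\le K\|\cL h\|_1$.
\end{proof}

\begin{theorem}\label{thm:existence}
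For every $d\in\cC$ there is $g\in\cG$ such that $(d,g)$ is a stable zero.
In particular, $d$ has a regular solution with $g\in\cB^1$, $z\in\cB^2$ and
$\sN\succeq\delta I_m$, for which \eqref{eq:ustar}--\eqref{eq:optimal-estimate}
hold.
\end{theorem}

\begin{proof}
\emph{Step 1: a step of fixed length.}
Let $(d,g)$ be a stable zero with $d\in\cC$. By Lemma~\ref{lem:apriori} and the
Lipschitz property of \eqref{eq:polynomial}, there is $r_0\in(0,1]$ such that
$\sN\succeq\frac\delta2I_m$ on the closed ball of radius $r_0$ about $(d,g)$.
By Lemma~\ref{lem:operators}, the maps $\Phi,\cL,\cT_t$ have a common Lipschitz
constant $L$ on this ball. Neither $r_0$ nor $L$ depends on $(d,g)$ or $t$. Put
$r=\min\{r_0,(2K_*L)^{-1}\}$.

Let $d'\in\cC$ satisfy $\|d'-d\|\le r^2$. On the ball
$\{f\in\cG:\|f-g\|_1\le r\}$ consider
\[
\Psi(f)=f-\cL(d,g)^{-1}\Phi(d',f).
\]
Its derivative $\cL(d,g)^{-1}[\cL(d,g)-\cL(d',f)]$ has norm at most
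$K_*Lr\le\frac12$. Since $\Phi(d,g)=0$, we also have
$\|\Psi(g)-g\|_1\le K_*Lr^2\le r/2$. So $\Psi$ is a contraction of the ball
into itself, and its fixed point $g'$ satisfies $\Phi(d',g')=0$. The operators
$\cL$ and $\cT_t$ at $(d',g')$ differ from those at $(d,g)$ by at most
$Lr\le(2K_*)^{-1}$. They are therefore bijective, by the Neumann series. Hence
$(d',g')$ is a stable zero.

\emph{Step 2: the path.}
Given $d\in\cC$, define
\[
d_0=(0,0,0,0,0,0;\ 0,0,0,\delta I_m),\qquad
d_1=(A,B,C,D,E,F;\ 0,0,0,\delta I_m).
\]
On the segment $[d_0,d_1]$ the cost is $\delta\,\E_t\int_t^T|u|^2\dd s$. On
$[d_1,d]$ the dynamics are fixed, and the cost is a convex combination of this
cost and that of $d$. Both segments thus lie in $\cC$. At $d_0$ we have
$\sH=0$, $\sM=0$ and $\sN=\delta I_m$ for every $g$. So $\Phi(d_0,g)=g$, the
operators $\cL$ and $\cT_t$ are identities, and $(d_0,0)$ is a stable zero.
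Finitely many applications of Step~1 lead from $d_0$ through $d_1$ to $d$.
\end{proof}

\begin{remark}\label{rmk:onto}
Surjectivity of $\cT_t$ says that the closed-loop system has square-integrable
solutions, although its gain may be unbounded. Surjectivity of $\cL$ says that
a linear matrix BSDE with unbounded coefficients is solvable. Neither is proved
directly. Uniform convexity only has to bound the two operators from below;
surjectivity is inherited from $d_0$.
\end{remark}

\section{The recursive Riccati equation under the physical measure}
\label{sec:main}

The letters $A,\dots,R$ now regain their meaning from
Section~\ref{sec:setting}. For a family $(P,\Lambda,\Xi)$, let $\sH,\sM,\sN$ be
given by \eqref{eq:HMN} with $A^\circ,B^\circ$ in place of $A,B$, and with the
original weights $Q,S,R$. The recursive Riccati equation is
\begin{equation}\label{eq:rsre}
\left\{\begin{aligned}
\dd P&=-\mathfrak F\dd s+\Lambda\dd W
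+\int_{\Zm}\Xi\,\widetilde\mu(\dd s,\dd e),\qquad P_T=G,\\
\mathfrak F&=\sH-\sM\sN^{-1}\sM\tp+aP_-+\beta\Lambda+\int_{\Zm}\eta\,\Xi\dd\nu.
\end{aligned}\right.
\end{equation}

\begin{definition}\label{def:physical}
A symmetric solution $(P,\Lambda,\Xi)$ of \eqref{eq:rsre} is a \emph{regular
physical solution} if $P$ is adapted, c\`adl\`ag and bounded, $\Lambda$ and
$\Xi$ are predictable, $\sN\succeq cI_m$ a.e.\ for some constant $c>0$, and
\begin{equation}\label{eq:physical-integrability}
\E^{\Pp}\int_0^T\Big(|\mathfrak F|+|\Lambda|^2
+\int_{\Zm}|\Xi|^2\dd\nu\Big)\dd s<\infty.
\end{equation}
\end{definition}

Under Assumptions~\ref{ass:data}--\ref{ass:UC}, the datum $\widehat d$ of
\eqref{eq:dhat} belongs to $\cC$ when $K_0$ is large enough, and its cost is
$\widehat J$. Let $(\widehat P,\widehat\Lambda,\widehat\Xi)$ be the regular
solution for $\widehat d$ given by Theorem~\ref{thm:existence}. We mark the
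quantities attached to it by hats, except for $\cT_t$, $u^*$ and $X^*$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data}--\ref{ass:UC}, the family
$(P,\Lambda,\Xi)=\kappa^{-1}(\widehat P,\widehat\Lambda,\widehat\Xi)$ is a
regular physical solution of \eqref{eq:rsre}, with
\[
\sN\succeq\delta e^{-\|a\|_\infty T}I_m\qquad\dd s\otimes\dd\Pp\text{-a.e.}
\]
For every $t\in[0,T]$ and $\xi\in\cX_t$,
\begin{equation}\label{eq:value}
V^{\rm r}(t,\xi)=\kappa_t^{-1}\widehat V(t,\xi)=\xi\tp P_t\xi.
\end{equation}
All three components $P,\Lambda,\Xi$ are determined by $V^{\rm r}$.
\end{theorem}

\begin{proof}
The formulas \eqref{eq:HMN} are jointly linear in the weights and the triple,
and $\kappa$ is continuous. Hence
$(\widehat\sH,\widehat\sM,\widehat\sN)=\kappa(\sH,\sM,\sN)$. This gives the
bound on $\sN$ and the identity
$\kappa^{-1}\widehat g=\sH-\sM\sN^{-1}\sM\tp$. Substituting \eqref{eq:triple}
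and \eqref{eq:substitution} in $\dd P=\kappa^{-1}\dd\widehat P-aP_-\dd s$ gives
\eqref{eq:rsre}.

The integrand in \eqref{eq:physical-integrability} is at most a constant times
$f=1+|\widehat g|+\widehat z^{\,2}$, which belongs to $\cB^1$. By
\eqref{eq:density} and Lemma~\ref{lem:fefferman},
\[
\E^{\Pp}\int_0^Tf\dd s=\E^{\Qq}\Big[\mathcal E^{-1}\int_0^Tf\dd s\Big]
\le\big(2\,\E^{\Qq}\mathcal E^{-2}\big)^{1/2}\|f\|_1<\infty.
\]

Formula \eqref{eq:value} is immediate at $t=T$. For $t<T$, we have
$\widehat V(t,\xi)=\xi\tp\widehat P_t\xi$ by \eqref{eq:optimal}. The controls
$u^k=u^*\one_{\{|u^*|\le k\}}$ lie in $\cU_{\Pp,\Qq}[t,T]$ and converge to
$u^*$ in $\cU_{\Qq}[t,T]$. Put $w^k=\cT_t(u^k-u^*)$. By
Proposition~\ref{prop:reduction}, \eqref{eq:square} and \eqref{eq:ustar},
\[
0\le\kappa_tV^{\rm r}(t,\xi)-\xi\tp\widehat P_t\xi
\le\E^{\Qq}_t\int_t^T(w^k)\tp\widehat\sN w^k\dd s.
\]
The right side tends to zero in $L^1(\Qq)$, which proves \eqref{eq:value}.

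Finally, the values at rational times and vectors and at $T$ determine the
symmetric c\`adl\`ag process $P$. The $\Qq$-martingale part of $\kappa P$ then
determines $\Lambda$ and $\Xi$, by (F2).
\end{proof}

Since the value determines the solution, it is the canonical solution of
\citet{MLM2026} whenever their additional hypothesis
$|\det(I_n+E)|\ge\varepsilon_E>0$ holds. Theorem~\ref{thm:main} and
Proposition~\ref{prop:comparison} below thus contain their Theorem~2, with the
same constant.

\section{Feedback, attainment, and comparison}\label{sec:feedback}

\subsection{Attainment of the recursive value}

Scaling by $\kappa$ does not change the gain, so
$\Theta:=\sN^{-1}\sM\tp=\widehat\Theta$.

\begin{theorem}\label{thm:attainment}
Let Assumptions~\ref{ass:data}--\ref{ass:UC} hold, and let $t<T$ and
$\xi\in\cX_t$. The unique transformed optimizer is $u^*=-\Theta X^*_-$, where
$X^*$ is the pathwise unique solution of
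\begin{equation}\label{eq:closed-loop}
\dd X=(A-B\Theta)X_-\dd s+(C-D\Theta)X_-\dd W
+\int_{\Zm}(E-F\Theta)X_-\,\widetilde\mu(\dd s,\dd e),\qquad X_t=\xi.
\end{equation}
The value $V^{\rm r}(t,\xi)$ is attained if and only if
$u^*\in\cU_{\Pp}[t,T]$, and $u^*$ is then the only optimal control. This is the
case when $\Theta$ is bounded, and in particular when $D=0$.
\end{theorem}

\begin{proof}
By \eqref{eq:optimal} and \eqref{eq:substitution}, $X^*$ solves
\eqref{eq:closed-loop}. Since $\int_0^T|\Theta|^2\dd s<\infty$ a.s., this is a
linear equation driven by a matrix semimartingale, and (F3) gives uniqueness.
By Proposition~\ref{prop:reduction} and \eqref{eq:value}, a control in
$\cU_{\Pp,\Qq}[t,T]$ attains $V^{\rm r}(t,\xi)$ exactly when it attains
$\widehat V(t,\xi)$, that is, when it equals $u^*$. If $\Theta$ is bounded,
(F3) applied to \eqref{eq:closed-loop} gives $\E^{\Pp}\sup|X^*|^2<\infty$, and
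hence $u^*\in\cU_{\Pp}[t,T]$. If $D=0$, then $\sM$ does not contain $\Lambda$,
and it is bounded because $P$ and $\Xi$ are.
\end{proof}

\subsection{Maximality and uniqueness}

A regular solution for $\widehat d$ with gain $\Theta'$ is
\emph{feedback-admissible} if, for all $t<T$ and $x\in\R^n$, some
$u'\in\cU_{\Qq}[t,T]$ satisfies $u'=-\Theta'X_-^{t,x,u'}$. By
\eqref{eq:optimal}, $(\widehat P,\widehat\Lambda,\widehat\Xi)$ has this
property.

\begin{proposition}\label{prop:comparison}
Under Assumptions~\ref{ass:data}--\ref{ass:UC}, every regular solution
$(P',\Lambda',\Xi')$ for $\widehat d$ satisfies $P'_s\preceq\widehat P_s$ for
all $s$, a.s. If it is feedback-admissible, it equals
$(\widehat P,\widehat\Lambda,\widehat\Xi)$. Division by $\kappa$ gives the same
statements for the physical solutions whose $\kappa$-multiples are regular for
$\widehat d$.
\end{proposition}

\begin{proof}
Identity \eqref{eq:square} for the primed solution gives
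$x\tp P'_tx\le\widehat J(t,x;u^*)=x\tp\widehat P_tx$. In the
feedback-admissible case it also gives
$x\tp P'_tx=\widehat J(t,x;u')\ge x\tp\widehat P_tx$. Take rational $t$ and
$x$, and use right-continuity and the common terminal value. If
$P'=\widehat P$, the martingale integrands agree by (F2).
\end{proof}

\section{An analytical example}\label{sec:example}

The following recursive problem has a negative control weight and a singular
jump map. It is modelled on \citet[Example~2]{MLM2026} and
\citet[Example~1.3]{DWXZ2026}.

\begin{example}
Let $n=m=1$, and let $\mu$ be a Poisson process of unit rate. Take
$A=B=C=D=S=a=\beta=0$, $E=R=-1$ and $F=Q=\eta=1$, so that $1+E=0$. Let $G\ge1$
be bounded and $\cF_T$-measurable. Put $\phi=u-X_-$. Under $\Qq$ the jump rate
is $2$, and $\dd X=\phi\dd s+\phi\,\widetilde\mu^\circ(\dd s)$. The drift of
$X^2$ is $2X_-\phi+2\phi^2$, while $\ell(X_-,u)=-2X_-\phi-\phi^2$. Hence
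\[
\widehat J(t,\xi;u)=\xi^2+\E_t^{\Qq}\Big[(G-1)X_T^2+\int_t^T\phi^2\dd s\Big].
\]
For $\xi=0$ we have
$\E_t^{\Qq}X_s^2\le(2T+4)\,\E_t^{\Qq}\int_t^T\phi^2\dd r$. Since $u=\phi+X_-$,
Assumption~\ref{ass:UC} holds with $\delta=(2+8T+4T^2)^{-1}$.
Theorem~\ref{thm:main} applies, and the recursive value is attained because
$D=0$. When $G=1$, the solution is $(P,\Lambda,\Xi)=(1,0,0)$, with $\sN=1$,
$\Theta=-1$ and $X^*\equiv\xi$.
\end{example}

\section{Conclusion}

Bounded, uniformly convex LQ data can be joined to trivial data without losing
convexity. Along such a path, completion of squares bounds the Riccati
solution, the inverse of its linearization and the closed-loop response.
Existence then follows from the contraction principle. The resulting $\cB^1$
bound also gives the integrability needed under the physical measure. The
criterion $u^*\in\cU_{\Pp}[t,T]$ is that of \citet{MLM2026}; we do not decide
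whether it holds automatically when $D\ne0$. Random $\beta$ and $\eta$ and
infinite jump activity are not treated here.

\begin{thebibliography}{99}

\bibitem[Bismut(1976)]{Bismut1976}
Bismut, J.-M. (1976). Linear quadratic optimal stochastic control with random
coefficients. \emph{SIAM J. Control Optim.}, 14, 419--444.

\bibitem[Chen et~al.(1998)]{CLZ1998}
Chen, S., Li, X., and Zhou, X.~Y. (1998). Stochastic linear quadratic
regulators with indefinite control weight costs. \emph{SIAM J. Control Optim.},
36, 1685--1702.

\bibitem[Delbaen and Tang(2010)]{DT2010}
Delbaen, F., and Tang, S. (2010). Harmonic analysis of stochastic equations and
backward stochastic differential equations. \emph{Probab. Theory Related
Fields}, 146, 291--336. Numbering as in arXiv:0801.3505.

\bibitem[Ding et~al.(2026)]{DWXZ2026}
Ding, K., Wen, J., Xiong, J., and Zhang, X. (2026). Stochastic Riccati
equations with jumps for indefinite linear-quadratic control: A stochastic
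value-flow approach. arXiv:2605.13204.

\bibitem[Duffie and Epstein(1992)]{DE1992}
Duffie, D., and Epstein, L.~G. (1992). Stochastic differential utility.
\emph{Econometrica}, 60, 353--394.

\bibitem[El~Karoui et~al.(1997)]{EPQ1997}
El~Karoui, N., Peng, S., and Quenez, M.~C. (1997). Backward stochastic
differential equations in finance. \emph{Math. Finance}, 7, 1--71.

\bibitem[Hu and Peng(1995)]{HuPeng1995}
Hu, Y., and Peng, S. (1995). Solution of forward--backward stochastic
differential equations. \emph{Probab. Theory Related Fields}, 103, 273--283.

\bibitem[Jackson(2022)]{Jackson2022}
Jackson, J. (2022). The reverse H\"older inequality for matrix-valued
stochastic exponentials and applications to quadratic BSDE systems.
arXiv:2202.13886.

\bibitem[Jacod and Shiryaev(2003)]{JS2003}
Jacod, J., and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic
Processes}, 2nd ed. Springer.

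\bibitem[Kramkov and Pulido(2016)]{KP2016}
Kramkov, D., and Pulido, S. (2016). Stability and analytic expansions of local
solutions of systems of quadratic BSDEs with applications to a price impact
model. \emph{SIAM J. Financial Math.}, 7, 567--587.

\bibitem[Ma et~al.(2026)]{MLM2026}
Ma, X., Liu, Y., and Meng, Q. (2026). Recursive stochastic linear--quadratic
control with indefinite weights for jump--diffusion systems with random
coefficients. arXiv:2610.02530.

\bibitem[Ma and Meng(2026)]{MaMeng2026}
Ma and Meng (2026). Preprint on indefinite stochastic LQ control with jumps,
cited as described in \citet{MLM2026} and in \citet[Section~1.4]{DWXZ2026}.

\bibitem[Moon and Ba\c{s}ar(2022)]{MoonBasar2022}
Moon, J., and Ba\c{s}ar, T. (2022). Dynamic programming and a verification
theorem for the recursive stochastic control problem of jump-diffusion models
with random coefficients. \emph{IEEE Trans. Automat. Control}, 67, 6474--6488.

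\bibitem[Protter(2005)]{Protter2005}
Protter, P.~E. (2005). \emph{Stochastic Integration and Differential
Equations}, 2nd ed. Springer.

\bibitem[Sun et~al.(2016)]{SLY2016}
Sun, J., Li, X., and Yong, J. (2016). Open-loop and closed-loop solvabilities
for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control
Optim.}, 54, 2274--2308.

\bibitem[Sun et~al.(2021)]{SXY2021}
Sun, J., Xiong, J., and Yong, J. (2021). Indefinite stochastic linear-quadratic
optimal control problems with random coefficients: Closed-loop representation
of open-loop optimal controls. \emph{Ann. Appl. Probab.}, 31, 460--499.

\bibitem[Tang(2003)]{Tang2003}
Tang, S. (2003). General linear quadratic optimal stochastic control problems
with random coefficients: Linear stochastic Hamilton systems and backward
stochastic Riccati equations. \emph{SIAM J. Control Optim.}, 42, 53--75.

\bibitem[Tang(2015)]{Tang2015}
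Tang, S. (2015). Dynamic programming for general linear quadratic optimal
stochastic control with random coefficients. \emph{SIAM J. Control Optim.}, 53,
1082--1106.

\bibitem[Tevzadze(2008)]{Tevzadze2008}
Tevzadze, R. (2008). Solvability of backward stochastic differential equations
with quadratic growth. \emph{Stochastic Process. Appl.}, 118, 503--515.

\bibitem[Yong(1997)]{Yong1997}
Yong, J. (1997). Finding adapted solutions of forward--backward stochastic
differential equations: Method of continuation. \emph{Probab. Theory Related
Fields}, 107, 537--572.

\bibitem[Zhang et~al.(2020)]{ZDM2020}
Zhang, F., Dong, Y., and Meng, Q. (2020). Backward stochastic Riccati equation
with jumps associated with stochastic linear quadratic optimal control with
jumps and random coefficients. \emph{SIAM J. Control Optim.}, 58, 393--424.

\end{thebibliography}

\end{document}
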